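# A SHARP EFFICIENCY BOUND FOR GENERALIZED LIKELIHOOD RATIO TESTS WITH A MISMATCHED SMOOTHER

Claude

*Autonomous unpublished manuscript*

*Abstract:* A generalized likelihood ratio (GLR) test is built from a likelihood and a smoother, and the two need not match. We ask how much power can be lost by putting the local Walsh-average smoother into the normal likelihood. We consider a simple hypothesis in a varying-coefficient model, with i.i.d. symmetric errors that have a smooth density and four moments, and compare with least squares at the same bandwidth. The efficiency of the smoother can fall to 0.864. For fits on disjoint bins, the efficiency of the test has infimum $\{1-2(1-3\pi^2/32)^2\}^{1/2}=0.9944\ldots$, and it exceeds one at the density that is least favorable for the smoother. The same constant holds, whatever the kernel, for a mismatched version of the quadratic loss function test. For the kernel GLR test we obtain the infimum from the exact range of the asymptotic covariance matrix of the mean and the Hodges–Lehmann estimator. It lies between 0.9778 and 0.9786 for the Epanechnikov kernel. All these efficiencies are unbounded above.

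*Key words and phrases:* Asymptotic relative efficiency, Gini's mean difference, Hodges–Lehmann bound, lack-of-fit test, local Walsh-average regression.

## 1. Introduction

In a parametric likelihood ratio test, the likelihood determines the estimator. In the GLR test of Fan, Zhang, and Zhang (2001), the estimator under the alternative is a smoother chosen by the statistician. We study the effect of this choice in the varying-coefficient model

$$Y_i=\beta(U_i)^TW_i+\varepsilon_i,\qquad W_i=(1,X_i^T)^T\in\mathbb R^{p+1},\qquad i=1,\ldots,n, \tag{1.1}$$

for testing $H_0:\beta=\beta_0$, with $\beta_0$ a known function.

Feng, Wang, Zhang, and Zou (2016) replaced both the normal likelihood and the least-squares smoother by Wilcoxon-type versions. Their smoother is the local Walsh-average estimator of Feng, Zou, and Wang (2012) and Shang, Zou, and Wang (2012). For a symmetric error density $g$ with variance $\sigma^2$, the asymptotic relative efficiency (ARE) that they report is the classical

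$$e=12\sigma^2\Big(\int g^2\Big)^2 .$$

The same quantity governs other Wilcoxon-type lack-of-fit tests; see Hart (2008). Its minimum is $108/125=0.864$, attained at the parabolic density (Hodges and Lehmann (1956)). With the unbounded normal scores the minimum becomes one (Chernoff and Savage (1958)). Hallin, Swan, and Verdebout (2013) review later bounds of this type.

In Appendix A of their supplement, Feng et al. (2016) also consider a statistic $\omega_{na}$ that keeps the normal likelihood and changes only the smoother. They tabulate its ARE for five error distributions and regard it as intermediate between the two matched tests. We ask what its Hodges–Lehmann bound is.

The answer shows that this hybrid is not simply intermediate. For fits on disjoint bins its worst loss is 0.56%, against 13.6% for the smoother. It beats the least-squares GLR test whenever $|e-1|>0.106$, that is, whenever the smoother is clearly better *or clearly worse* than least squares. The least favorable errors follow a cosine density with a vanishing fraction of remote outliers.

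Hong and Lee (2013) improved on the kernel GLR test with a loss function test. The same bound holds for a hybrid version of their quadratic statistic, with any kernel. For $\omega_{na}$ itself, we reduce the infimum to a minimization over an explicit planar region. We also minimize the efficiency formula for general smooth rank scores, and find that the worst loss is of the order of the square of the classical one.

These results require a new limit theorem, because the variance given for $\omega_{na}$ by Feng et al. (2016) is too large (Remark 1). Their appendix is the closest earlier work. We know of no previous efficiency bound for a mismatched GLR test.

## 2. Methodology

### 2.1. Test statistics and their null limiting distribution

Write the null residuals as $y_i=Y_i-\beta_0(U_i)^TW_i=\Delta_i+\varepsilon_i$. For a bandwidth $h$, let $z_{ij}=(W_j^T,W_j^T(U_j-U_i)/h)^T$. We use weights $k_{ij}\ge0$, with $\sum_jk_{ij}=1$, of two kinds.

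- *Kernel weights:* $k_{ij}\propto K\{(U_j-U_i)/h\}$.
- *Bin weights:* $1/h$ is an integer, $[0,1]$ is cut into bins of length $h$, and $k_{ij}$ is proportional to the indicator that $U_i$ and $U_j$ share a bin.

The local linear least-squares fit is $\tilde m=Sy$, where

$$S_{ij}=k_{ij}z_{ii}^TM_i^{-1}z_{ij},\qquad M_i=\sum_jk_{ij}z_{ij}z_{ij}^T .$$

The local Walsh-average fit is $\hat m_i=z_{ii}^T\hat b_i$, where $\hat b_i$ minimizes

$$\sum_{j\le l}k_{ij}k_{il}\,\big|y_j+y_l-(z_{ij}+z_{il})^Tb\big| . \tag{2.1}$$

With bin weights, one minimizing fit is used throughout each bin. For $L=I$ or $L=S$, define

$$\tilde T=\|Ly\|^2-\|Ly-\tilde m\|^2,\qquad \hat T=\|Ly\|^2-\|Ly-\hat m\|^2. \tag{2.2}$$

When $L=I$, these are the reductions in residual sum of squares behind the GLR statistic and $\omega_{na}$. Smoothing $y$ rather than $Y$ is the usual bias correction (Härdle and Mammen (1993)), and changes nothing if $\beta_0$ is linear. When $L=S$, $\tilde T=\|\tilde m\|^2$ is the quadratic loss statistic of Hong and Lee (2013), and $\hat T$ is its hybrid version. With bin weights $S$ is an orthogonal projection, and the two choices of $L$ give the same statistics.

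We use the following conditions.

(A1) The $(U_i,X_i)$ are i.i.d., $X$ is bounded, and $U$ has a continuous positive density $f$ on its support $[0,1]$. The matrix $\Sigma(u)=E(WW^T\mid U=u)$ is continuous and positive definite on $[0,1]$.

(A2) $K$ is a bounded symmetric probability density supported in $[-1,1]$.

(A3) The errors are i.i.d. and independent of the covariates, with $E\varepsilon^4<\infty$. Their density $g$ is symmetric about zero and absolutely continuous, with $\int(g')^2<\infty$.

(A4) $h\asymp n^{-\gamma}$ for some $0<\gamma<1/3$.

The smoothness in (A3) is weaker than finite Fisher information, and (A4) allows the customary $h\asymp n^{-2/9}$. Let $G$ be the error distribution function, and put

$$\delta=\int g^2,\qquad \Gamma=E|\varepsilon_1-\varepsilon_2|,\qquad \tau^2=\frac1{12\delta^2},\qquad c=3\Gamma\delta,\qquad \xi_i=\frac{G(\varepsilon_i)-1/2}{\delta}.$$

Since $\Gamma=4E[\varepsilon\{G(\varepsilon)-1/2\}]$,

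$$\operatorname{cov}\begin{pmatrix}\varepsilon\\ \xi\end{pmatrix}=\tau^2\begin{pmatrix}e&c\\c&1\end{pmatrix}. \tag{2.3}$$

This is the asymptotic covariance matrix of the sample mean and the Hodges–Lehmann estimator. Under (A3) we have $e>c^2$, because equality would make $\varepsilon$ uniform.

For kernel weights, let $d=(p+1)/h$ and $a_r=K^{*r}(0)$, where $K^{*r}$ is the $r$-fold convolution. For bin weights, let $d=2(p+1)/h$ and $a_r=1$. Take $(b_2,b_3)=(a_2,a_3)$ if $L=I$, and $(b_2,b_3)=(a_4,a_4)$ if $L=S$. Set

$$\mu_n=\tau^2\{2c\operatorname{tr}(L^TS)-\operatorname{tr}(S^TS)\},\qquad V=\tau^4\{2b_2(e+c^2)-4b_3c+a_4\}. \tag{2.4}$$

**Theorem 1.** *Suppose* (A1)–(A4) *hold. Under $H_0$, $(\hat T-\mu_n)/\sqrt{2dV}\xrightarrow{d}N(0,1)$. The same holds for $\tilde T$, with $(\tau^2,e,c)$ replaced by $(\sigma^2,1,1)$ in* (2.4).

**Remark 1.** For $L=I$, Theorem 1 and a Taylor expansion give

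$$\omega_{na}=\frac n2\log\frac{\|y\|^2}{\|y-\hat m\|^2}=\frac{\hat T}{2\sigma^2}+o_p(h^{-1/2}).$$

In our notation, the variance in Theorem 7 of the supplement of Feng et al. (2016) has $2e$ where (2.4) has $e+c^2$. Their expression is the one obtained if the terms $\varepsilon_i\xi_j$ and $\varepsilon_j\xi_i$ are taken to be perfectly correlated. The actual correlation is $c^2/e<1$.

To carry out the test, estimate $\mu_n$ and $V$ by substituting

$$\hat\sigma^2=\frac{\|y\|^2}n,\qquad \hat\Gamma=\frac{2}{n(n-1)}\sum_{i<j}|y_i-y_j|,\qquad \hat\delta=\frac{\sqrt n}{n(n-1)}\sum_{i<j}I(|y_i-y_j|\le n^{-1/2}).$$

Reject when $\hat T>\hat\mu_n+z_\alpha(2d\hat V)^{1/2}$, where $z_\alpha$ is the upper $\alpha$ normal quantile. The test based on $\tilde T$ is calibrated in the same way.

### 2.2. Asymptotic power

Consider alternatives satisfying

$$\sup_u|\beta(u)-\beta_0(u)|=O(n^{-1/2}h^{-1/4}), \tag{2.5}$$

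with no smoothness required. Let $D_n=\|L\Delta\|^2-\|(L-S)\Delta\|^2$.

**Theorem 2.** *Suppose* (A1)–(A4) *and* (2.5) *hold. Given the covariates, the test based on $\hat T$ rejects with probability*

$$\Phi\big(-z_\alpha+D_n/\sqrt{2dV}\big)+o_p(1).$$

*The same holds for $\tilde T$, with the same $D_n$ and with $V$ modified as in Theorem 1.*

We define the ARE of $\hat T$ with respect to $\tilde T$ as the ratio of the coefficients of $D_n$, at a common bandwidth. This is the convention of Appendix A of Feng et al. (2016). For bin weights, and for kernel weights with $L=S$, the ARE is

$$\mathcal E_0=\frac{e}{\{2e-1+2(1-c)^2\}^{1/2}}. \tag{2.6}$$

For kernel weights with $L=I$, it is

$$\mathcal E_K=e\left\{\frac{4a_2-4a_3+a_4}{2a_2(e+c^2)-4a_3c+a_4}\right\}^{1/2}. \tag{2.7}$$

### 2.3. The sharp bound

Let $c_0=3\pi^2/32$ and $v=1-c_0=0.07472\ldots$.

**Theorem 3.** *For every density satisfying* (A3), *the following hold.*

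(i) $\mathcal E_0>(1-2v^2)^{1/2}=0.99440\ldots$. *The constant is best possible, even among unimodal densities.*

(ii) $\mathcal E_0>1$ *if $c\ge1$, or if* $|e-1|>\sqrt2\,v=0.10567\ldots$.

(iii) $\sqrt e/2<\mathcal E_0\le e/\sqrt{2e-1}$. *In particular, $\mathcal E_0$ is unbounded above.*

By (ii), the hybrid beats least squares at the parabolic density, where its smoother is at its worst.

**Remark 2.** To see why an inefficient smoother can help, take $L=S$ and insert the blended fit $\tilde m+\lambda(\hat m-\tilde m)$ in (2.2). The statistic becomes

$$\|\tilde m\|^2-\lambda^2\|\hat m-\tilde m\|^2 .$$

To first order, $\hat m-\tilde m=S\eta$ with $\eta=\xi-\varepsilon$. The second term therefore carries no signal, but it is correlated with the noise in the first. The proof of Theorem 1, with $\varepsilon+\lambda\eta$ in place of $\xi$, gives

$$V/a_4=\sigma^4-2\lambda^2(E\varepsilon\eta)^2+\lambda^4(E\eta^2)^2 .$$

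Unless $e=c$, the matched fit $\lambda=0$ is a strict local *maximum* of the null variance. Improving a test by means of an ancillary statistic is a familiar idea; see Vexler and Hutson (2023). Here the mismatch makes the correction without any estimated coefficient.

### 2.4. The kernel GLR test

To minimize (2.7), we find all possible values of $(c,e)$. For $\theta\ge-\pi^2/4$, let $g_\theta$ be the density on $[-1,1]$ proportional to

$$\frac{\cosh\sqrt\theta-\cosh(\sqrt\theta\,x)}{\theta}, \tag{2.8}$$

defined by continuity at $\theta=0$. The family starts at the cosine density, passes through the parabolic density at $\theta=0$, and tends to the uniform density as $\theta\to\infty$. A subscript $\theta$ marks quantities computed under $g_\theta$.

**Theorem 4.** *The closure of the set of pairs $(c,e)$ arising from densities satisfying* (A3) *is*

$$\mathcal R=\{(c_\theta,e):\theta\ge-\pi^2/4,\ e\ge e_\theta\}\ \cup\ \{(c,e):c\ge1,\ e\ge c^2\}.$$

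*Hence, for every kernel satisfying* (A2), $\inf_g\mathcal E_K$ *is the infimum of* (2.7) *over $\mathcal R$, and $\sup_g\mathcal E_K=\infty$.*

For the usual kernels, a closed-form bound is nearly exact. Let $F(s)=4a_2s^2-4a_3s^3+a_4s^4$.

**Corollary 1.** *Suppose* (A2) *and* (A3) *hold, and $a_3\le c_0a_2$. Then*

$$\mathcal E_K>\Big\{F(1)\big/F\big(\sqrt{125/108}\big)\Big\}^{1/2},$$

*and $\mathcal E_K>1$ whenever $e\ge1$.*

### 2.5. General rank scores

Let $J\in C^2[0,1]$ satisfy $J'>0$, $J(1-u)=-J(u)$ and $\int_0^1J^2=1$. The rank estimator with this score has influence function $\xi_J=\tau_JJ\{G(\varepsilon)\}$, where $\tau_J^{-1}=\int J'(G)g^2$. Put $e_J=\sigma^2/\tau_J^2$ and $c_J=E(\varepsilon\xi_J)/\tau_J^2$, and let $\mathcal E_J$ be (2.6) evaluated at $(c_J,e_J)$.

For $L=S$, the proof of Theorem 1 shows that $\mathcal E_J$ is the ARE of any fit with $\|\hat m-S(\Delta+\xi_J)\|=o_p(1)$. We verify this representation only for Wilcoxon scores. The next result concerns the functional $\mathcal E_J$. Let

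$$\Lambda(u)=\int_u^1J,\qquad v_J=1-\Big(\int_0^1\sqrt{\Lambda J'}\Big)^2 .$$

**Theorem 5.** *Suppose $v_J\le1/2$. With infima taken over densities satisfying* (A3),

$$(1-v_J)^2\le\inf_g e_J\le1-v_J,\qquad \inf_g\mathcal E_J=(1-2v_J^2)^{1/2}.$$

Thus the worst loss of the estimator lies between $v_J$ and $2v_J$, while that of the hybrid is about $v_J^2$. For Wilcoxon scores, $v_J=v$.

## 3. Numerical Results

Table 1 evaluates (2.6) and (2.7). The second row is the limit of the least favorable sequence for Theorem 3.

Table 1. AREs of the smoother ($e$) and of the hybrid tests. $\mathcal E_K$ uses the Epanechnikov kernel.

| Errors | $c$ | $e$ | $\mathcal E_0$ | $\mathcal E_K$ |
|---|---|---|---|---|
| Parabolic | 0.926 | 0.864 | 1.005 | 0.979 |
| Cosine with remote outliers | 0.925 | 0.989 | 0.994 | 1.012 |
| Normal | 0.955 | 0.955 | 0.999 | 0.997 |
| Logistic | 1.000 | 1.097 | 1.004 | 1.029 |
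| Double exponential | 1.125 | 1.500 | 1.052 | 1.122 |
| $0.95N(0,1)+0.05N(0,100)$ | 1.402 | 4.769 | 1.602 | 1.837 |

Table 2 brackets the worst case of the kernel GLR hybrid. The lower bound is from Corollary 1. The upper bound is the value at the parabolic density, where $(c,e)=(162/175,108/125)$.

Table 2. Bounds on $\inf_g\mathcal E_K$, rounded outward.

| Kernel | $(a_2,a_3,a_4)$ | Lower | Upper |
|---|---|---|---|
| Epanechnikov | $(3/5,\ 1269/2560,\ 167/385)$ | 0.9778 | 0.9786 |
| Triangular | $(2/3,\ 11/20,\ 151/315)$ | 0.9779 | 0.9787 |
| Uniform | $(1/2,\ 3/8,\ 1/3)$ | 0.9656 | 0.9667 |

## 4. Discussion

Changing only the smoother removes most of the worst-case cost of Wilcoxon scores, but it has a price. Under heavy tails the gain is of order $\sqrt e$ rather than $e$. The null distribution depends on $g$, so the Wilks phenomenon is lost. The normal likelihood also remains sensitive to gross errors.

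Our results are first-order asymptotics for a simple null hypothesis and symmetric errors. Composite hypotheses remain to be studied, as do hybrids in which the likelihood and the smoother are both robust but use different scores.

## Appendix A: Proofs of Theorems 1 and 2

Let $N=nh$, and let $C$ denote a generic constant. We work under (2.5), which includes $H_0$. Then $\max_i|\Delta_i|=O(N^{-1/2})$ and $\|\Delta\|^2=O(h^{-1/2})$. By (A4), $n/N^2\to0$.

**The design.** Bernstein's inequality and a union bound show that the following hold uniformly, with probability tending to one:

- every interval of length $h$ contains at most $CN$ of the $U_j$;
- $k_{ij}\le C/N$, and the eigenvalues of $M_i$ are at least $1/C$;
- for kernel weights and $h\le U_i\le1-h$,
$$S_{ij}=N^{-1}K\{(U_j-U_i)/h\}\,\big[W_i^T\{f(U_i)\Sigma(U_i)\}^{-1}W_j+o(1)\big].$$

Thus $|S_{ij}|\le CN^{-1}I(|U_i-U_j|\le h)$, and $S$ has bounded operator norm. If $\Pi$ is a product of $r\in\{2,3,4\}$ factors, each equal to $S$ or $S^T$, then

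$$\operatorname{tr}\Pi=d\{a_r+o_p(1)\}. \tag{A.1}$$

For bin weights this is exact, since $S$ is a projection of rank $d$. For kernel weights, write the trace as a sum over cycles of $r$ indices. Cycles within $4h$ of the boundary contribute $O(1)$, and those with a repeated index contribute $O(n/N^2)$. Replacing each $S_{ij}$ by its leading term costs $o(h^{-1})$. The resulting sum over distinct indices has mean $d\{a_r+o(1)\}$, as follows by integrating first over the $W$'s and then over the $U$'s. Its variance is $O(n/N^2)$, because disjoint cycles are independent.

We now condition on the covariates. By passing to subsequences, we may treat them as a fixed sequence with these properties.

**An exponential inequality.** A kernel $\phi$ is *canonical* if $E\phi(x,\varepsilon)=E\phi(\varepsilon,x)=0$ for all $x$. Suppose $Z=\sum_{j<l\le m}\phi_{jl}(\varepsilon_j,\varepsilon_l)$ has canonical kernels bounded by $A$. Then, for a universal $C$ and all $x\ge1$,

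$$P\big[\,|Z|>x\{(EZ^2)^{1/2}+A\sqrt m\}\big]\le C\exp(-\sqrt x/C). \tag{A.2}$$

This is a weak form of the exponential bound in Corollary 3.4 of Giné, Latała, and Zinn (2000), combined with the decoupling theorem of de la Peña and Montgomery-Smith (1995).

**Lemma 1.** *Under* (A1)–(A4) *and* (2.5), $\hat m=S(\Delta+\xi)+r$, *where $\|r\|=o_p(1)$ and $\varepsilon^Tr=o_p(h^{-1/2})$.*

**Proof.** Choose $0<\nu<1/12$ with $N^{12\nu}/(nh^3)\to0$, and let $\varrho=N^{-1/2+\nu}$. In Steps 1 and 2 we suppress the index $i$. Each probabilistic bound there fails with probability smaller than any power of $1/n$, so all hold simultaneously in $i$.

*Step 1: the estimating function.* Put $t_j=z_j^Tb-\Delta_j$ and

$$\Psi(b)=\sum_{j\le l}k_jk_l(z_j+z_l)\{I(\varepsilon_j+\varepsilon_l>t_j+t_l)-\tfrac12\}.$$

Then $-2\Psi(b)$ is a subgradient of (2.1). For $j<l$, the Hoeffding decomposition reads

$$I(\varepsilon_j+\varepsilon_l>t)-\tfrac12=\pi(t)+u_t(\varepsilon_j)+u_t(\varepsilon_l)+w_t(\varepsilon_j,\varepsilon_l),$$

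where $\pi(t)$ is the mean, $u_t(x)=G(x-t)-\frac12-\pi(t)$, and $w_t$ is canonical. By (A3), $g$ is bounded and Hölder continuous of order $1/2$, and $g*g$ is even with a bounded second derivative. Hence, with $\kappa_j=g(\varepsilon_j)-\delta$,

$$\pi(t)=-\delta t+O(|t|^3),\qquad u_t(\varepsilon_j)=\delta\xi_j-t\kappa_j+O(|t|^{3/2}),\qquad E(w_t-w_0)^2=O(|t|).$$

Both $\kappa_j$ and the remainder in $u_t$ have mean zero. For fixed $|b|\le\varrho$, the contributions to $\Psi(b)$ are:

- $O(\varrho^3)$ from the remainder in $\pi$;
- $O(N^{-1/2+\nu}\varrho^{3/2})$ from the remainder in $u_t$, by Hoeffding's inequality;
- $O(N^{-1+\nu}\varrho^{1/2})$ from $w_t-w_0$, by (A.2) with $A=O(N^{-2})$ and $m=O(N)$;
- $O(N^{-3/2+\nu})$ from the terms $j=l$, by Hoeffding's inequality.

Each is $O(N^{-5/4+3\nu})$. For the main term, let $\bar z=\sum_jk_jz_j$ and $x_j=\xi_j-t_j$. Then

$$\sum_{j<l}k_jk_l(z_j+z_l)(x_j+x_l)=\sum_jk_j(z_j+\bar z)x_j-2\sum_jk_j^2z_jx_j .$$

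The last sum is $O(N^{-3/2+\nu})$. The first coordinate of $z_j$ is one, so the first row of $M$ is $\bar z^T$. The first sum on the right therefore equals $H(b^*-b)$, where

$$H=M+\bar z\bar z^T,\qquad b^*=M^{-1}\sum_jk_jz_j(\Delta_j+\xi_j).$$

We obtain

$$\Psi(b)=\delta H(b^*-b)+B(b)+O(N^{-5/4+3\nu}), \tag{A.3}$$

$$B(b)=\sum_{j<l}k_jk_l(z_j+z_l)\{w_0(\varepsilon_j,\varepsilon_l)-(t_j+t_l)(\kappa_j+\kappa_l)\}.$$

To make (A.3) uniform over $|b|\le\varrho$, apply it on a grid of mesh $N^{-2}$, which has polynomially many points. Within one mesh of a grid point, $\Psi$ changes by at most $CN^{-2}$ times the number of pairs with $|\varepsilon_j+\varepsilon_l-t_j-t_l|\le CN^{-2}$ at that point. For $j<l$, the mean and the linear part of this count are $O(1)$, and its canonical part is $O(N^{1/2+\nu})$ by (A.2). The count for $j=l$ is $O(N^{1/2+\nu})$ by Hoeffding's inequality. The two explicit terms on the right of (A.3) change by $O(N^{-2})$. Thus (A.3) holds uniformly.

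*Step 2: the minimizer.* Hoeffding's inequality and (A.2) give $|b^*|\le\varrho/2$. They also show that the affine function $B$ has slope $O(N^{-1/2+\nu})$ and is $O(N^{-1+2\nu})$ on the ball. By (A.3), $(b-b^*)^T\Psi(b)<0$ whenever $|b|=\varrho$. Convexity then puts every minimizer $\hat b$ in the ball.

Let $q=2(p+1)$. Almost surely, no $b$ makes $q+1$ terms of (2.1) vanish whose linear forms $y_j+y_l$ are linearly independent, because $y$ has a density. The terms that vanish at $\hat b$ therefore involve at most $2q$ indices. Since zero is a subgradient at $\hat b$, it follows that $\Psi(\hat b)=O(N^{-2})$. Now (A.3) gives first $\hat b-b^*=O(N^{-1+2\nu})$, and then

$$\hat b-b^*=(\delta H)^{-1}B(b^*)+O(N^{-5/4+3\nu}). \tag{A.4}$$

*Step 3: summation.* We have $r_i=z_{ii}^T(\hat b_i-b_i^*)$, so $\|r\|^2=O_p(nN^{-2+4\nu})=o_p(1)$. The remainder in (A.4) contributes $O_p(nN^{-5/4+3\nu})$ to $\varepsilon^Tr$, which is $o_p(h^{-1/2})$ by the choice of $\nu$.

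Since $b_i^*$ is affine in the $\xi_j$, the leading term in (A.4) contributes an expression of the form

$$\sum_{i,j,l}\varepsilon_i\phi_{ijl}(\varepsilon_j,\varepsilon_l)+\sum_{i,j}\chi_{ij}\varepsilon_i\kappa_j .$$

Here $U_j$ and $U_l$ are within $h$ of $U_i$. The kernels satisfy $|\phi_{ijl}|\le CN^{-2}$ and are canonical when $j\ne l$. The constants satisfy $|\chi_{ij}|\le CN^{-3/2}$.

In the square of the first sum, a product has mean zero if any index occurs exactly once. There remain $O(nN^2)$ products whose two triples share an index, and at most $n^2$ whose triples do not. The second moment is thus $O\{(nN^2+n^2)N^{-4}\}=o(1)$. The same count for the second sum gives $O\{(nN+n^2)N^{-3}\}=o(h^{-1})$. □

**Proof of Theorems 1 and 2.** Let $m^*=S(\Delta+\xi)$. Replacing $\hat m$ by $m^*$ changes $\hat T$ by $2(Ly-m^*)^Tr-\|r\|^2$. The norms $\|\Delta\|$, $\|Sy\|$ and $\|m^*\|$ are $O_p(h^{-1/2})$, so Lemma 1 makes this change $o_p(h^{-1/2})$. When $L=S$, only $\|r\|=o_p(1)$ is needed.

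After the replacement, the terms linear in $\Delta$ have mean zero and variance $O(\|\Delta\|^2)=o(h^{-1})$. With $P=L^TS$ and $R=S^TS$,

$$\hat T=D_n+2\varepsilon^TP\xi-\xi^TR\xi+o_p(h^{-1/2}).$$

The entries of $P$ and $R$ are $O(1/N)$ and vanish when $|U_i-U_j|>2h$. The diagonal part of the quadratic form has mean $\mu_n$ and variance $O(n/N^2)$. The off-diagonal part is

$$2\sum_{i<j}(P_{ij}\varepsilon_i\xi_j+P_{ji}\varepsilon_j\xi_i-R_{ij}\xi_i\xi_j).$$

Its summands are uncorrelated. By (2.3) and (A.1), its variance is

$$2\tau^4\{2e\operatorname{tr}(P^TP)+2c^2\operatorname{tr}(P^2)-4c\operatorname{tr}(PR)+\operatorname{tr}(R^2)\}+O(n/N^2)=2d\{V+o(1)\}.$$

Here $V>0$, because $e>c^2$ and $b_3^2\le b_2a_4$.

Cut $[0,1]$ into intervals of length $h$, and group the pairs by the interval containing $\min(U_i,U_j)$. This gives $\lceil1/h\rceil$ centered, 2-dependent variables. Their fourth moments are bounded, since each is a sum of $O(N^4)$ nonzero terms of size $O(N^{-4})$. A centered array with a fixed dependence range, bounded fourth moments, and variance asymptotic to a positive multiple of its length satisfies the central limit theorem (Berk (1973)). Hence

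$$(\hat T-\mu_n-D_n)/\sqrt{2dV}\xrightarrow{d}N(0,1).$$

For $\tilde T$, the argument is the same with $\xi=\varepsilon$ and $r=0$.

Finally, $\hat\sigma^2-\sigma^2=O_p(n^{-1/2})$ and $\hat\Gamma-\Gamma=O_p(n^{-1/2}+\max_i|\Delta_i|)$. The bias of $\hat\delta$ is $O(n^{-1}+\max_i\Delta_i^2)$, by the smoothness of $g*g$. Its variance is $O(n^{-1})$, because $g$ is bounded. All three errors are $o_p(h^{1/2})$, while $\operatorname{tr}P$ and $\operatorname{tr}R$ are $O(1/h)$. Therefore $\hat\mu_n-\mu_n=o_p(h^{-1/2})$ and $\hat V\to V$ in probability, which gives Theorem 2. □

## Appendix B: Proofs of the other results

We use one construction repeatedly. For $g$ satisfying (A3), $\lambda\ge0$ and large $t$, let

$$g^{(t)}(x)=(1-\lambda t^{-2})\,g(x)+\lambda t^{-3}g(x/t). \tag{B.1}$$

This density satisfies (A3), and is unimodal if $g$ is. As $t\to\infty$, $g^{(t)}\to g$ in $L^2$, the difference $G^{(t)}-G$ tends to zero uniformly and in $L^1$, and the variance tends to $(1+\lambda)\sigma^2$. Since $\Gamma=2\int G(1-G)$, the pair $(c,e)$ tends to $(c,(1+\lambda)e)$.

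**Proof of Theorem 3.** By the Cauchy–Schwarz inequality,

$$c=6\int G(1-G)\int g^2\ \ge\ 6\Big\{\int_0^1\sqrt{u(1-u)}\,du\Big\}^2=c_0. \tag{B.2}$$

This elementary step is in the manner of Gastwirth and Wolff (1968) and Scholz (1974). Equality requires $g\propto\{G(1-G)\}^{1/2}$. Up to scale, this means $g(x)=\frac12\cos x$ on $|x|\le\pi/2$, for which $e=3\pi^2(\pi^2-8)/64=0.8649\ldots$.

From (2.6),

$$\mathcal E_0^{-2}=1+\frac{2(1-c)^2-(e-1)^2}{e^2}=\frac2e-\frac{1-2(1-c)^2}{e^2}. \tag{B.3}$$

If $c\ge1$, then $e-1>c^2-1\ge2(c-1)\ge0$, so $\mathcal E_0>1$. If $c<1$, then $0<1-c\le v$ by (B.2). The first form of (B.3) now gives (ii), and the second gives

$$\mathcal E_0^{-2}\le\frac2e-\frac{1-2v^2}{e^2}\le\frac1{1-2v^2}. \tag{B.4}$$

Equality would require $c=c_0$ and $e=1-2v^2=0.9888\ldots$, which is impossible. However, $1-2v^2$ exceeds the value of $e$ at the cosine density. Applying (B.1) to that density with a suitable $\lambda$, we approach equality through unimodal densities. This proves (i).

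For (iii), note that $e>c_0^2>1/2$ and $0\le2(1-c)^2<2e+1$. The last inequality uses $c^2<e$ and $c>1/4$. By (B.1), $e$ is unbounded. □

**Proof of Theorem 4.** Fix $\theta>-\pi^2/4$. Differentiating (2.8) twice gives $g_\theta''=\theta g_\theta-\rho$ on $(-1,1)$, where $\rho$ is a positive multiple of $\cosh\sqrt\theta>0$. Hence

$$g_\theta'(x)=\theta\{G_\theta(x)-\tfrac12\}-\rho x .$$

Let $Q_\theta=G_\theta^{-1}$ and $\ell=g_\theta\circ Q_\theta$. Then $\ell(0)=\ell(1)=0$, $\int_0^1\ell=\delta_\theta$, and

$$(\ell^2)'(u)=2\theta(u-\tfrac12)-2\rho Q_\theta(u).$$

For any $g$ satisfying (A3), two applications of the Cauchy–Schwarz inequality and an integration by parts give

$$\frac{\delta_\theta^2}{\delta}\le\int\ell^2\{G(x)\}\,dx=2\rho E[\varepsilon Q_\theta\{G(\varepsilon)\}]-\frac{\theta\Gamma}2\le2\rho\sigma_\theta\sigma-\frac{\theta\Gamma}2. \tag{B.5}$$

The boundary terms vanish because $\ell^2(u)\le C\min(u,1-u)$. Both inequalities are equalities when $g=g_\theta$.

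Suppose $g$ has $c=c_\theta$. Rescaling leaves $(c,e)$ unchanged, so we may assume $\delta=\delta_\theta$, and then $\Gamma=\Gamma_\theta$. By (B.5), $\sigma\ge\sigma_\theta$, that is, $e\ge e_\theta$. For $\theta=-\pi^2/4$, the same conclusion follows from the equality case of (B.2).

The curve $(c_\theta,e_\theta)$ is continuous, starts at abscissa $c_0$, and tends to $(1,1)$. So $\mathcal R$ is closed, and every $c\in[c_0,1)$ equals some $c_\theta$. Together with (B.2) and $e\ge c^2$, this puts every attainable pair in $\mathcal R$.

Conversely, each $g_\theta$ satisfies (A3). For $s>1$, take a smooth, even, nonnegative function $\psi$ of period one, with $\psi(0)=0$, $\int_0^1\psi=1$ and $\int_0^1\psi^2=s$. For positive integers $m$, the densities $\frac12\psi(mx)I(|x|\le1)$ satisfy (A3), have $\delta=s/2$, and converge weakly to the uniform law. Thus $\Gamma\to2/3$, $\sigma^2\to1/3$ and $(c,e)\to(s,s^2)$. Construction (B.1) supplies all the points above these two curves.

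The assertion about the infimum follows by continuity of $\mathcal E_K^{-2}$ on $\mathcal R$. The assertion about the supremum follows by letting $e\to\infty$ with $c$ fixed. □

**Proof of Corollary 1.** Let $x=a_3/a_2\le c_0$. The denominator in (2.7) is strictly increasing in $c\ge x$, and $c_0\le c<\sqrt e$. Hence $F(1)\mathcal E_K^{-2}<F(e^{-1/2})$. Since $a_4\ge a_3^2/a_2$,

$$F'(s)=4s(2a_2-3a_3s+a_4s^2)\ge4a_2s(1-xs)(2-xs)\ge0\qquad\text{for }0\le s\le1/c_0.$$

The Hodges–Lehmann bound, which is (B.5) at $\theta=0$, gives $e^{-1/2}\le\sqrt{125/108}<1/c_0$. Both claims follow. □

**Proof of Theorem 5.** Integration by parts gives $E[\varepsilon J\{G(\varepsilon)\}]=\int\Lambda(G)$. Therefore

$$c_J=\int\Lambda(G)\int J'(G)g^2\ \ge\ \Big(\int_0^1\sqrt{\Lambda J'}\Big)^2=1-v_J.$$

Also $e_J\ge c_J^2\ge(1-v_J)^2$. The argument of (B.3) and (B.4) gives $\mathcal E_J\ge(1-2v_J^2)^{1/2}$.

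For sharpness, take the symmetric law whose quantile function has derivative $Q'=(J'/\Lambda)^{1/2}$. Since $\Lambda(u)\asymp u(1-u)$, its support is bounded. Its density $g=\{(\Lambda/J')(G)\}^{1/2}$ vanishes at the endpoints and has the bounded derivative $\frac12(\Lambda/J')'(G)$ inside, so (A3) holds. For this law, $c_J=\tau_J^{-2}=1-v_J$.

We bound its variance by an inequality of the type given by Cacoullos (1982). Let $k(u,w)=\min(u,w)-uw\ge0$, so that $\int_0^1k(u,w)J'(w)\,dw=\Lambda(u)$. By symmetry and the arithmetic-geometric mean inequality,

$$\sigma^2=\iint k(u,w)Q'(u)Q'(w)\,du\,dw\le\iint k(u,w)\,Q'(u)^2\frac{J'(w)}{J'(u)}\,du\,dw=1 .$$

Thus $e_J\le1-v_J\le1-2v_J^2$ for this law, where the last step uses $0\le v_J\le1/2$.

Because $\Lambda$ is Lipschitz and $J'$ is continuous, construction (B.1) preserves $c_J$ and $\tau_J$ in the limit and multiplies $e_J$ by $1+\lambda$. Choose $\lambda$ so that the limit of $e_J$ is $1-2v_J^2$. Then $\mathcal E_J$ tends to $(1-2v_J^2)^{1/2}$. □
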